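# Minimax Survey Data Integration for Distribution Functions and Quantiles with Many Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite population distribution function can be estimated by fitting a regression in a nonprobability sample and attaching its residuals to the fitted values in a probability sample. Flood and Mostafa (2024) analyzed this estimator for a fixed number of covariates. We determine the optimal accuracy when the number $p$ of covariates in a linear model grows with the population size $N$. Participation probabilities are unknown and are only required to be bounded away from zero. If the error distribution function has Hölder smoothness $s\ge3/2$ and $p\le N^{1-\eta}$ for some $\eta>0$, the minimax risk in supremum norm has exact order
$$N^{-1/2}+(p/N)^{(s+1)/2}(\log N)^{-s/2}(\log\log N)^{1/2}.$$
It is attained, without knowledge of $s$, by an estimator that uses the regression model for low frequencies and calibration weights for high frequencies. Root-$N$ estimation is therefore possible up to $p\approx N^{s/(s+1)}$, whereas the residual-based estimator can fail beyond $p\approx N^{1/2}$ even with normal errors. We also give a ratio-consistent variance estimator, a central limit theorem and a Bahadur representation for quantiles.

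## 1. Introduction

Poverty rates, income percentiles and many other survey indicators are read from the cumulative distribution function (CDF) and quantiles of a population $\mathcal U=\{1,\dots,N\}$,
$$F_N(t)=\frac1N\sum_{u\in\mathcal U}\mathbb 1(Y_u\le t),\qquad T_N(\alpha)=\inf\{t:F_N(t)\ge\alpha\}.$$
Often the outcome $Y$ is recorded only in a nonprobability sample $\mathcal B$, which shares covariates with a probability sample $\mathcal A$.

Flood and Mostafa (2024) adapted the estimator of Chambers and Dunstan (1986) to this setting. They computed its bias and variance with the regression coefficient fixed at its limit. For fixed $p$ and $t$, they showed that estimating the coefficient changes both quantities by $o(1)$. This gives no rate, and it does not identify the variance, which is itself $O(1/N)$. First-order theory for related estimators in fixed dimension is given by Chambers, Dorfman and Hall (1992), Müller (2009), Sued and Yohai (2013), and Chernozhukov, Fernández-Val and Melly (2013).

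Ignorable participation may be credible only after adjustment for many covariates, and a new difficulty then appears. Mammen (1996) showed that the bias of a residual distribution can dominate its fluctuations once $p^2$ exceeds the sample size. For general functionals of smoothness $s$, bias correction gives root-$N$ estimation up to $p\approx N^{1-1/s}$, and this threshold cannot be improved (Koltchinskii and Zhilova, 2021; see also Zhou, Li and Zhang, 2021). Doubly robust survey methods (Chen, Li and Wu, 2020) add a model for participation, and recent survey work in growing dimension concerns means (Bouhadra and Dagdoug, 2026).

We show that positivity, with no participation model, moves the threshold for $F_N$ to $N^{1-1/(s+1)}$, and we find the exact minimax rate. To our knowledge, both the upper and the lower bound are new.

Several ingredients come from earlier work. Deconvolution kernels go back to Stefanski and Carroll (1990), and Zhou and Li (2019) used Fourier truncation to debias functionals. Logarithmic gains of the kind obtained here appear in Lepski, Nemirovski and Spokoiny (1999). Debiasing by products of independent estimates is used by Koltchinskii and Li (2023). Our weights are a form of minimax balancing or functional calibration (Hirshberg and Wager, 2021; Wang, Mao and Kim, 2022). The lower bound links participation to the outcome model, as in Robins and Ritov (1997), and hides a direction in Gaussian covariates, as in Diakonikolas, Kane and Stewart (2017) and Bruna et al. (2021).

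Section 2 describes the setting. Section 3 contains the estimator and the results, and Section 4 discusses their scope. Proofs are in the Appendix.

## 2. Background and Preliminaries

The covariates $X_u\in\mathbb R^p$ are treated as fixed, and
$$Y_u=X_u^\top\beta+\nu_u\epsilon_u,$$
where $\nu_u=\nu(X_u)>0$ is known and the errors are i.i.d. with unknown CDF $G$ and density $g$. We observe $X_u$ and the inclusion probability $\pi_u$ for $u\in\mathcal A$, and $(X_j,Y_j)$ for $j\in\mathcal B$. Write $n=|\mathcal B|$ and
$$z_u=\frac{X_u}{\nu_u},\qquad a_u=\frac{\mathbb 1(u\in\mathcal A)}{N\pi_u},\qquad R_u=R_u(t)=\frac t{\nu_u}-z_u^\top\beta,\qquad \delta=\sqrt{\frac pN}.$$
Let $S=N^{-1}\sum_{\mathcal U}z_uz_u^\top$, $J=\sum_{\mathcal B}z_jz_j^\top$ and $\bar z=n^{-1}\sum_{\mathcal B}z_j$. The model mean of $F_N$ is $\bar F(t)=N^{-1}\sum_uG(R_u)$. Throughout, $M\ge1$ is a fixed constant.

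**Definition 1 (Uniform Positivity).** Uniform positivity holds if units enter $\mathcal B$ independently, with probabilities $\theta_u\ge1/M$. The $\theta_u$ are unknown and may depend on the covariates in any way.

**Definition 2 (Regular Sample).** The sample $\mathcal B$ is regular if $n\ge N/(2M)$ and $J\succeq NS/(2M)$.

Under the assumptions below, $\mathcal B$ is regular with probability $1-O(1/N)$. Let $\widehat\beta=J^{-1}\sum_{\mathcal B}z_jY_j/\nu_j$ be the weighted least squares estimator. Let $\widehat G$ be the empirical CDF of the residuals $\widehat\epsilon_j=Y_j/\nu_j-z_j^\top\widehat\beta$, and put $\widehat R_u=t/\nu_u-z_u^\top\widehat\beta$. The estimator of Flood and Mostafa and its infeasible version are
$$\widehat F_{\rm R}(t;\widehat\beta)=\sum_ua_u\widehat G(\widehat R_u),\qquad \widehat F_{\rm R}(t;\beta)=\sum_ua_uG_n(R_u),$$
where $G_n$ is the empirical CDF of the true errors in $\mathcal B$. The leading error term in our expansions is
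$$L(t)=\widehat F_{\rm R}(t;\beta)-D(t)^\top(\widehat\beta-\beta)-F_N(t),\qquad D(t)=\sum_ua_u\,g(R_u)(z_u-\bar z).$$

## 3. Proposed Estimators and Asymptotic Results

### 3.1 Calibrated Residual-based CDF Estimator

We split $G$ into a smoothed version $G_h$ and a remainder $G-G_h$. The smooth part is estimated from residuals, after removing the noise caused by estimating $\beta$. The remainder is estimated from the outcomes by weighting. The construction uses the constants $\eta$, $M$ and $M_q$ of Section 3.2, but not $s$.

**Step 1: folds and cumulants.** Let $K=\lfloor1/\eta\rfloor+3$. Assign the units of $\mathcal B$ independently and uniformly to folds $\mathcal B_1,\dots,\mathcal B_K$. Compute $J_k,\widehat\beta_k$ from $\mathcal B_k$, and $J_{-k},\widehat\beta_{-k}$ from $\mathcal B\setminus\mathcal B_k$. Set $\widehat\mu_1=0$ and
$$\widehat\mu_r=\frac1{|\mathcal B_K|}\sum_{j\in\mathcal B_K}\prod_{k=1}^r\big(Y_j/\nu_j-z_j^\top\widehat\beta_k\big),\qquad 2\le r\le K-1.$$
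Convert these moments to cumulants $\widehat\kappa=(\widehat\kappa_2,\dots,\widehat\kappa_{K-1})$. Project $\widehat\kappa$ onto a fixed cube, determined by the moment bounds $M_q$, that contains the true cumulant vector $\kappa$.

**Step 2: low frequencies.** Let $h=C_0\delta/\sqrt{\log N}$, where $C_0$ is a sufficiently large constant depending on $\eta$, $M$ and $(M_q)$. Fix an even $C^\infty$ function $\chi$ that equals one near zero and vanishes outside $[-1,1]$. For $j\in\mathcal B_k$ and $l\in\mathcal B\setminus\mathcal B_k$, put $w_{ujl}=(z_u-z_j)^\top J_{-k}^{-1}z_l$, and define
$$Q_{uj}(v;\kappa)=\sum_{r=2}^{K-1}\frac{\kappa_r(iv)^r}{r!}\sum_l\Big(\frac{w_{ujl}}h\Big)^r,$$
$$\psi_{uj}(x;\kappa)=\frac1{2\pi}\int e^{-ivx}\chi(v)e^{-Q_{uj}(v;\kappa)}\,dv,\qquad \Psi_{uj}(y;\kappa)=\int_{-\infty}^{y/h}\psi_{uj}(x;\kappa)\,dx.$$
Write $\psi_0,\Psi_0$ for these functions when $Q=0$, and let $G_h(r)=\mathbb E\Psi_0(r-\epsilon)$. Set
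$$\widehat F_1(t)=\sum_u\frac{a_u}n\sum_{k=1}^K\sum_{j\in\mathcal B_k}\Psi_{uj}\Big(\frac t{\nu_u}-\frac{Y_j}{\nu_j}-(z_u-z_j)^\top\widehat\beta_{-k};\widehat\kappa\Big).$$

**Step 3: high frequencies.** Let $\mathcal H$ consist of the functions $f:\mathbb R\to[-1,1]$ that are $(1/h)$-Lipschitz and vanish outside $[-1/h,1/h]$. Let
$$\mathcal E=\{\beta':(\beta'-\widehat\beta_1)^\top J_1(\beta'-\widehat\beta_1)\le2M_2p\}.$$
Choose $\omega\in[0,KM^2]^{\mathcal B_2}$ as the minimizer of smallest norm of the continuous convex function
$$\Delta(\omega)=\sup_{f\in\mathcal H,\ |t|\le N,\ \beta'\in\mathcal E}\Big|\frac1N\sum_{j\in\mathcal B_2}\omega_jf\Big(\frac t{\nu_j}-z_j^\top\beta'\Big)-\sum_ua_uf\Big(\frac t{\nu_u}-z_u^\top\beta'\Big)\Big|.$$
Set
$$\widehat F_2(t)=\frac1N\sum_{j\in\mathcal B_2}\omega_j\Big\{\mathbb 1(Y_j\le t)-\Psi_0\Big(\frac{t-Y_j}{\nu_j}\Big)\Big\}.$$

The proposed estimator is $\widehat F_{\rm C}=\widehat F_1+\widehat F_2$, taken to be zero if some $J_k$ is singular. It requires no record linkage between the samples.

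### 3.2 Asymptotic Results

Fix $\eta\in(0,1)$, $s\ge3/2$, $M$ and constants $(M_q)_{q\ge2}$. Everything else may vary with $N$.

**Assumption 1.** $1\le p\le N^{1-\eta}$.

**Assumption 2.** For all $u$, $\pi_u\ge1/M$. For every $x\in\mathbb R^N$, the design variance $V_{\mathscr D}(x)=\operatorname{Var}(\sum_ua_ux_u)$ is at most $MN^{-2}\sum_ux_u^2$.

**Assumption 3.** Uniform positivity holds, and $\mathcal A$, $\mathcal B$ and the errors are mutually independent.

**Assumption 4.** The matrix $S$ is invertible and $\beta^\top S\beta\le M$. For all $u$, $z_u^\top S^{-1}z_u\le Mp$ and $1/M\le\nu_u\le M$.

**Assumption 5.** $\mathbb E\epsilon=0$ and $\mathbb E|\epsilon|^q\le M_q$ for every integer $q\ge2$. The first $\lceil s\rceil-1$ derivatives of $G$ are bounded by $M$, and the last of them is Hölder with exponent $s-\lceil s\rceil+1$ and constant $M$.

Assumptions 2 and 3 keep the nonvanishing sampling fractions of Flood and Mostafa, and impose ignorability and a uniform version of their positivity condition. Assumption 4 bounds each leverage by a multiple of the average leverage. No sparsity is assumed. Constants $C,c>0$ depend only on $\eta,s,M,(M_q),C_0$ and $\chi$, and all statements are for sufficiently large $N$. Put
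$$\rho_N=\Big(\frac pN\Big)^{(s+1)/2}\frac{(\log\log N)^{1/2}}{(\log N)^{s/2}}.$$

The following lemma shows that $\widehat F_2$ cancels the smoothing bias of $\widehat F_1$.

**Lemma 1.** *Let Assumptions 1–5 hold, and put $B_h(t)=\sum_ua_u(G-G_h)(R_u)$. There is an event $\Omega$ of probability $1-O(1/N)$, determined by $\mathcal B$ and the folds, on which $\mathcal B$ is regular, such that*
$$\mathbb E\Big[\mathbb 1_\Omega\sup_t\big|\widehat F_1(t)+B_h(t)-F_N(t)-L(t)\big|\Big]\le CN^{-1/2-c},\tag{1}$$
$$\mathbb E\Big[\mathbb 1_\Omega\sup_t\big|\widehat F_2(t)-B_h(t)\big|\Big]\le C(\rho_N+N^{-1/2-c}).\tag{2}$$

**Theorem 1.** *Under Assumptions 1–5,*
$$\sup_t\big|\widehat F_{\rm C}(t)-F_N(t)-L(t)\big|=O_P(\rho_N+N^{-1/2-c}).$$
*After $\widehat F_{\rm C}$ is truncated to $[0,1]$,*
$$\mathbb E\sup_t\big|\widehat F_{\rm C}(t)-F_N(t)\big|\le C(N^{-1/2}+\rho_N).$$

The bias $B_h$ is $O(h^s)$, and calibration reduces this bound by the factor $\delta\sqrt{\log\log N}$. The next theorem shows that the resulting rate is optimal, including both logarithmic factors.

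**Theorem 2.** *Suppose that $M$ exceeds a constant depending only on $s$, and that each $M_q$ is at least twice the $q$th absolute moment of $N(0,1)$. Fix $p$ and a design satisfying Assumptions 1 and 2. Then*
$$\inf_{\widetilde F}\ \sup\ \mathbb E\big|\widetilde F(0)-F_N(0)\big|\ge c\,(N^{-1/2}+\rho_N).$$
*The supremum is over covariates, participation probabilities, $\beta$ and $G$ satisfying Assumptions 3–5 with $\nu\equiv1$. The infimum is over all estimators, including those that know every $X_u$, $u\in\mathcal U$.*

Thus, within Assumption 1, uniform root-$N$ estimation is possible if and only if $p=O(p_N^*)$, where
$$p_N^*=\Big\{\frac{(N\log N)^s}{\log\log N}\Big\}^{1/(s+1)}.$$
For a Lipschitz error density, $p_N^*$ is $N^{2/3}$ up to logarithms. For normal errors, the same estimator is root-$N$ consistent throughout $p\le N^{1-\eta}$.

We next estimate $V(t)=\operatorname{Var}\{L(t)\mid\mathcal B\}$. Suppose the joint inclusion probabilities $\pi_{uv}$ are positive, and let $\widehat V_{\mathscr D}(x)=\sum_{u,v}(1-\pi_u\pi_v/\pi_{uv})a_ua_vx_ux_v$ be the Horvitz–Thompson variance estimator. Define
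$$\widehat g(r)=\frac{\widehat G(r+\sqrt\delta)-\widehat G(r-\sqrt\delta)}{2\sqrt\delta},\qquad \widehat D=\sum_ua_u\widehat g(\widehat R_u)(z_u-\bar z),\qquad \widehat x_u=\widehat G(\widehat R_u),$$
$$\widehat\zeta_j=\sum_ua_u\{\mathbb 1(\widehat\epsilon_j\le\widehat R_u)-\widehat x_u\}-n\widehat D^\top J^{-1}z_j\widehat\epsilon_j,$$
$$\widehat V(t)=\widehat V_{\mathscr D}(\widehat x)+\frac1{n^2}\sum_{j\in\mathcal B}\Big\{\widehat\zeta_j^2-\frac{2n}N\widehat\zeta_j\mathbb 1(Y_j\le t)\Big\}+\frac1N\sum_ua_u\widehat x_u(1-\widehat x_u).$$

**Assumption 6.** Uniformly over $x\in[0,1]^N$, $N\{\widehat V_{\mathscr D}(x)-V_{\mathscr D}(x)\}\to0$ in probability, and the bounded Lipschitz distance between the law of $\sqrt N\sum_u(a_u-1/N)x_u$ and $N(0,NV_{\mathscr D}(x))$ tends to zero.

This says that ordinary design-based inference works for bounded variables, as it does under Poisson and simple random sampling.

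**Theorem 3.** *Under Assumptions 1–6, $\widehat V(t)-V(t)=o_P(1/N)$ for each $t$. If also $p=o(p_N^*)$ and $NV(t)$ is bounded away from zero with probability tending to one, then*
$$\frac{\widehat F_{\rm C}(t)-F_N(t)}{\widehat V(t)^{1/2}}\xrightarrow{d}N(0,1).$$

### 3.3 Comparison with the Uncorrected Estimator

For the linear model, the next result sharpens Theorem 2 of Flood and Mostafa and shows why a correction is needed.

**Theorem 4.** *Let Assumptions 1–5 hold with $s\ge2$. Uniformly over $t$ and regular $\mathcal B$,*
$$\mathbb E\{\widehat F_{\rm R}(t;\widehat\beta)-F_N(t)\mid\mathcal B\}=O(p/N),\qquad \operatorname{Var}\{\widehat F_{\rm R}(t;\widehat\beta)-F_N(t)-L(t)\mid\mathcal B\}=O(\delta/N).$$
*If $M$ and $(M_q)$ are as in Theorem 2 and $p\to\infty$, there are populations with standard normal errors for which the conditional bias at $t=1$ is $-\{\phi(1)/3+o_P(1)\}\,p/N$, where $\phi$ is the standard normal density.*

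The uncorrected estimator is therefore first-order equivalent to $\widehat F_{\rm C}$ at each $t$ when $p=o(\sqrt N)$. Its bias can dominate when $p\gg\sqrt N$, however smooth $G$ is.

Suppose also that $\nu\equiv1$ and the model has an intercept. Then $D^\top J^{-1}\bar z=0$, so the first two terms of $L$ are uncorrelated. Given $\mathcal B$,
$$\operatorname{Var}\widehat F_{\rm R}(t;\widehat\beta)=\operatorname{Var}\widehat F_{\rm R}(t;\beta)+\operatorname{Var}(\epsilon)\,\mathbb E(D^\top J^{-1}D)+o(1/N).$$
The middle term, known in fixed dimension from Chambers, Dorfman and Hall (1992), is in general of order $1/N$. The linearization variance estimator of Flood and Mostafa omits it, which is consistent with the underestimation they report.

### 3.4 Quantile Estimation

Let $\widehat T_{\rm C}(\alpha)=\inf\{t:\widehat F_{\rm C}(t)\ge\alpha\}$.

**Corollary 1.** *Let Assumptions 1–5 hold. Fix $\alpha\in(0,1)$, and suppose that $\bar F(t_\alpha)=\alpha$ and $\bar F'(t_\alpha)\ge1/M$. Then $\widehat T_{\rm C}(\alpha)-T_N(\alpha)=O_P(N^{-1/2}+\rho_N)$. If $p=o(p_N^*)$, then*
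$$\widehat T_{\rm C}(\alpha)-T_N(\alpha)=-\frac{L(t_\alpha)}{\bar F'(t_\alpha)}+o_P(N^{-1/2}).$$

## 4. Discussion

Positivity guarantees that bounded balancing weights exist. Applying these weights only to the high-frequency part of the outcome indicator reduces the bias without changing the first-order variance. This yields the minimax rate and, below the critical dimension, valid confidence intervals.

The results require a correctly specified linear mean and ignorable participation, so they do not cover the nonlinear means or nonignorable samples that Flood and Mostafa also discuss. Step 3 involves a supremum over a $p$-dimensional ellipsoid, and we do not claim that it can be computed in polynomial time. The constants are not optimized, and we have not studied finite-sample performance. The optimal rates for $s<3/2$ and for $p$ proportional to $N$ are not determined here.

## Appendix: Proofs

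### Conventions and standard inequalities

Except in the two constructions of examples, we reparametrize so that $S=I$. Then $|z_u|^2\le Mp$ and $|z_u^\top\beta|\le M\sqrt p$. We write $x\lesssim y$ for $x\le Cy$. We write $Z\prec x$ if $\|Z\|_q\le N^{o(1)}x$ for every fixed $q$, uniformly in suppressed indices and over the model. This relation is preserved by products and by maxima over polynomially many variables.

We use the following inequalities, with $q\ge2$.

* **Rosenthal.** For independent centered $Z_l$, $\|\sum Z_l\|_q\le C_q\{(\sum\mathbb EZ_l^2)^{1/2}+(\sum\mathbb E|Z_l|^q)^{1/q}\}$. In particular, $\|\sum x_l\epsilon_l\|_q\le C_q|x|$.
* **Efron–Stein in $L_q$** (Boucheron et al., 2005, Theorem 2). Let $Z$ be a function of independent variables, and let $Z^{(l)}$ be its value after the $l$th variable is replaced by an independent copy. Then $\|Z-\mathbb EZ\|_q\le C_q\|\{\sum_l(Z-Z^{(l)})^2\}^{1/2}\|_q$.
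* **Matrix Bernstein** (Tropp, 2012). For independent centered symmetric $m\times m$ matrices with $\|W_l\|\le r$ and $\|\sum\mathbb EW_l^2\|\le v$, $\Pr(\|\sum W_l\|\ge x)\le2m\exp\{-x^2/(2v+2rx/3)\}$.
* **Chaining** (van der Vaart and Wellner, 1996, Theorem 2.2.4 and Corollary 2.2.8). Consider a separable process on a semimetric space with covering numbers $\mathcal N(x)$. Its expected oscillation is at most $C\int\mathcal N(x)^{1/4}dx$ if its increments are bounded in $L_4$ by the semimetric, and at most $C\int\sqrt{\log\mathcal N(x)}\,dx$ if they are sub-Gaussian. The integrals run up to the diameter.

Put $d_{uj}=z_u-z_j$, $b=\widehat\beta-\beta$ and $b_k=\widehat\beta_{-k}-\beta$. For an array $x_{uj}$, let $\langle x\rangle=\sum_ua_un^{-1}\sum_{j\in\mathcal B}x_{uj}$, and let $\langle x\rangle_k$ be the same sum restricted to $j\in\mathcal B_k$. For regular $\mathcal B$, the bounds $a_u\le M/N$ and $J\preceq NI$ and the Cauchy–Schwarz inequality give
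$$\langle(e^\top d)^2\rangle\lesssim|e|^2\quad(e\in\mathbb R^p),\qquad |\langle xd\rangle|^2\lesssim\langle x^2\rangle.\tag{A1}$$

Since $s\ge3/2$,
$$|g(r)-g(r')|\lesssim|r-r'|^{1/2},\qquad g(r)\lesssim(1+|r|)^{-1}.\tag{A2}$$
For the second bound, take $x=r^{-2}$ in $g(r)\le\Pr(|\epsilon-r|\le x)/(2x)+C\sqrt x$ when $|r|\ge2$. Now $D=\langle g(R_u)d\rangle$ and $1+|t|/\nu_u\le(1+|R_u|)(1+|z_u^\top\beta|)$, so (A1) and (A2) imply
$$|D(t)-D(t')|\lesssim|t-t'|^{1/2},\qquad |D(t)|\lesssim(1+|t|)^{-1}.\tag{A3}$$

The function $\psi_0$ is a Schwartz function with integral one, and all its moments of positive order vanish. Taylor's theorem and the moment bounds on $\epsilon$ therefore give
$$\|G-G_h\|_\infty\lesssim h^s,\qquad\|g-G_h'\|_\infty\lesssim h^{s-1},\qquad|(G-G_h)(r)|\le C_q|r|^{-q}\ \text{ for all }q.\tag{A4}$$

### Proof of Lemma 1

Let $\Omega$ be the event that $\mathcal B$ is regular and, for every $k$,
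$$\Big||\mathcal B_k|-\frac nK\Big|+\Big|\sum_{\mathcal B_k}z_j-\frac{n\bar z}K\Big|+\Big\|J_k-\frac JK\Big\|\le N\delta\log N.\tag{A5}$$
Apply matrix Bernstein to the matrices $(1,z_u^\top)^\top(1,z_u^\top)$, multiplied by $\mathbb 1(u\in\mathcal B)-\theta_u$ or by $\mathbb 1(u\in\mathcal B_k)-\mathbb 1(u\in\mathcal B)/K$. Here $r\lesssim p$ and $v\lesssim Np$, so $\Pr(\Omega^c)\lesssim p\exp(-c\log^2N)$. On $\Omega$, all eigenvalues of $J$, $J_k$ and $J_{-k}$ are of order $N$.

In Steps 1–4 we condition on $\mathcal A$, $\mathcal B$ and the folds, and assume that $\Omega$ holds.

**Step 1: kernels.** We have $\sum_lw_{ujl}^2\lesssim\delta^2$ and $\max_l|w_{ujl}|\lesssim\delta^2=o(h)$. Hence $\sum_l|w_{ujl}/h|^r\le C_1C_0^{-2}\log N$ for $r\ge2$, where $C_1$ does not depend on $C_0$. Choose $C_0$ so large that $|e^{-Q_{uj}}|\le N^{\eta/32}$ for $|v|\le1$ and all cumulant vectors in the cube.

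The derivatives of $Q_{uj}$ in $v$ and $\kappa$ are $O(\log N)$, and $N^{\eta/16}\le\delta^{-1/8}$. Three integrations by parts give
$$|\psi_{uj}(x)|+|\psi_{uj}'(x)|+|\nabla_\kappa\psi_{uj}(x)|\lesssim\delta^{-1/8}(1+|x|)^{-3}.\tag{A6}$$
Since $\int\psi_{uj}=1$ for every $\kappa$, it follows that
$$|\Psi_{uj}(y)-\mathbb 1(y\ge0)|+|\nabla_\kappa\Psi_{uj}(y)|\lesssim\delta^{-1/8}(1+|y|/h)^{-2}.\tag{A7}$$

Now take the true $\kappa$, and let $\varphi_\epsilon$ be the characteristic function of $\epsilon$. For $j\in\mathcal B_k$, the variable $d_{uj}^\top b_k=\sum_lw_{ujl}\epsilon_l$ is independent of $\epsilon_j$. For $|v|\le1$, Taylor's theorem shows that $E(v)=\sum_l\log\varphi_\epsilon(vw_{ujl}/h)-Q_{uj}(v;\kappa)$ satisfies
$$|E(v)|\lesssim|v|^K(\log N)(\delta^2/h)^{K-2}\lesssim|v|^KN^{-1/2-c},$$
because $(K-2)\eta>1$.

The functions $r\mapsto\mathbb E\Psi_{uj}(r-\epsilon_j-d_{uj}^\top b_k;\kappa)$ and $G_h$ are distribution functions of finite signed measures. Their Fourier transforms at $v/h$ are $\varphi_\epsilon(v/h)\chi(v)e^{E(v)}$ and $\varphi_\epsilon(v/h)\chi(v)$. Fourier inversion gives
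$$\sup_r\big|\mathbb E\Psi_{uj}(r-\epsilon_j-d_{uj}^\top b_k;\kappa)-G_h(r)\big|\lesssim\int_{-1}^1\frac{|e^{E(v)}-1|}{|v|}\,dv\lesssim N^{-1/2-c}.\tag{A8}$$

**Step 2: cumulants.** Put $e_{jk}=z_j^\top(\widehat\beta_k-\beta)$, so that $e_{jk}\prec\delta$. We have
$$\prod_{k\le r}(\epsilon_j-e_{jk})-\epsilon_j^r=-\sum_{k\le r}e_{jk}\,\epsilon_j^{r-k}\prod_{m<k}(\epsilon_j-e_{jm}).$$
The average of the $k$th summand over $\mathcal B_K$ is the inner product of $\widehat\beta_k-\beta$ with a vector that is independent of the errors in $\mathcal B_k$. The norm of that vector is $\prec1$, by Cauchy–Schwarz and $J_K\preceq NI$. Conditional Rosenthal bounds the inner product by $\prec N^{-1/2}$. Thus $\widehat\mu_r-\mathbb E\epsilon^r\prec N^{-1/2}$. Cumulants are polynomials in moments and projection does not increase the error, so $|\widehat\kappa-\kappa|\prec N^{-1/2}$.

**Step 3: expansion at a fixed $t$.** By (A7), replacing $\widehat\kappa$ by $\kappa$ changes $\widehat F_1(t)$ by at most
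$$C\delta^{-1/8}|\widehat\kappa-\kappa|\sum_k\big\langle(1+|R_u-\epsilon_j-d^\top b_k|/h)^{-2}\big\rangle_k.$$
Let $\mathbb E_k$ denote expectation given the errors outside $\mathcal B_k$. Under $\mathbb E_k$, the $k$th bracket is an average over $j$ of bounded independent variables with means $O(h)$. It is therefore $\prec h+N^{-1/2}\lesssim\delta$, and the change is $\prec\delta^{7/8}N^{-1/2}$. From now on we use the true $\kappa$.

For $j\in\mathcal B_k$, let
$$Z_j=\sum_ua_u\{\Psi_{uj}(R_u-\epsilon_j-d_{uj}^\top b_k)-\mathbb 1(\epsilon_j\le R_u)\},$$
so that $\widehat F_1(t)-\widehat F_{\rm R}(t;\beta)$ becomes $n^{-1}\sum_{\mathcal B}Z_j$. Under $\mathbb E_k$, the $Z_j$ with $j\in\mathcal B_k$ are independent and bounded by $C\delta^{-1/8}$. By (A7),
$$\mathbb E_kZ_j^2\lesssim\sum_ua_u(\delta^{-1/4}h+|d_{uj}^\top b_k|)\prec\delta^{3/4}.$$
Rosenthal's inequality with $q\ge4$, together with $\delta\ge N^{-1/2}$, yields
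$$n^{-1}\sum_{\mathcal B_k}(Z_j-\mathbb E_kZ_j)\prec\delta^{3/8}N^{-1/2}.$$

Let $H_{uj}(r)=\int G(r-hx)\psi_{uj}(x)\,dx$ and $D_k=\langle g(R_u)d\rangle_k$. Then $n^{-1}\sum_{\mathcal B_k}\mathbb E_kZ_j=\Gamma_k(b_k)-D_k^\top b_k$, where
$$\Gamma_k(e)=\big\langle H_{uj}(R_u-d^\top e)-G(R_u)+g(R_u)d^\top e\big\rangle_k.$$
By (A8), $\sum_k\mathbb E\Gamma_k(b_k)=-B_h(t)+O(N^{-1/2-c})$. By (A2), (A6) and $\int\psi_{uj}'=0$,
$$\|H_{uj}'-g\|_\infty\lesssim\delta^{-1/8}h^{1/2},\qquad\|H_{uj}''\|_\infty\lesssim\delta^{-1/8}h^{-1/2}.$$
Hence (A1) gives $|\nabla\Gamma_k(e)|\lesssim\delta^{3/8}+|e|^{1/2}$ and $\|\nabla^2\Gamma_k(e)\|\lesssim\delta^{-1/8}h^{-1/2}$.

Replacing $\epsilon_l$ by $\epsilon_l'$ moves $b_k$ by $J_{-k}^{-1}z_l(\epsilon_l'-\epsilon_l)$. Moreover,
$$\sum_l(e^\top J_{-k}^{-1}z_l)^2\lesssim|e|^2/N,\qquad|J_{-k}^{-1}z_l|^2\lesssim\delta^2/N,\qquad|b_k|\prec\delta,\qquad\max_l|\epsilon_l'-\epsilon_l|\prec1.$$
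A second-order Taylor expansion in the Efron–Stein inequality now gives
$$\Gamma_k(b_k)-\mathbb E\Gamma_k(b_k)\prec N^{-1/2}\big(\delta^{3/8}+\delta^{-1/8}h^{-1/2}\delta^2\big)\lesssim\delta^{3/8}N^{-1/2}.$$

Finally, (A5) implies $D_k=D/K+O(\delta\log N)$ and $J_{-k}^{-1}=\frac K{K-1}J^{-1}+O(N^{-1}\delta\log N)$ in norm. For $l\in\mathcal B_m$, the vector multiplying $z_l\epsilon_l$ in $\sum_kD_k^\top b_k$ is therefore
$$\sum_{k\ne m}J_{-k}^{-1}D_k=J^{-1}D+O(N^{-1}\delta\log N).$$
This vector depends on $l$ only through $m$, so $\sum_kD_k^\top b_k-D^\top b\prec\delta N^{-1/2}$. Collecting the bounds,
$$\mathcal R(t):=\widehat F_1(t)+B_h(t)+D(t)^\top b-\widehat F_{\rm R}(t;\beta)\prec N^{-1/2-c}.\tag{A9}$$

**Step 4: uniformity in $t$.** Consider the event $\max_j|\epsilon_j|\le N$, on which $|b|+|b_k|\lesssim N$. For $|t|\ge N^2$ we have $|R_u|\gtrsim N^2$, and (A3), (A4) and (A7) give $\mathcal R(t)=O(1/N)$.

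On $[-N^2,N^2]$, take a grid of mesh $N^{-4}$. The first three terms of $\mathcal R$ vary by $O(1/N)$ on each cell, and the last is monotone. So $\sup|\mathcal R|$ exceeds its maximum over the grid by at most $O(1/N)$, and (A9) bounds that maximum.

The complementary event has probability $O(N^{-q})$ for every $q$, and $\sup|\mathcal R|\lesssim N+|b|$ always holds. This proves (1).

**Step 5: calibration.** Given $\mathcal A$, $\mathcal B$, the folds and the errors in $\mathcal B_1$, the weights are fixed. The conditional mean of $\widehat F_2(t)$ is
$$B_\omega(t)=N^{-1}\sum_{\mathcal B_2}\omega_j(G-G_h)(R_j).$$
The summands of $N\widehat F_2(t)$ are bounded and have second moments $O(h)$, so $\widehat F_2(t)-B_\omega(t)\prec\delta^{1/2}N^{-1/2}$. This difference is a monotone function plus an $O(1/h)$-Lipschitz function. The argument of Step 4 makes the bound uniform in $t$.

It remains to bound $\|B_\omega-B_h\|_\infty$, which is always $O(h^s)$. The variable $(\widehat\beta_1-\beta)^\top J_1(\widehat\beta_1-\beta)$ is a quadratic form of the errors in a projection of rank $p$. Its mean is at most $M_2p$ and its variance is $O(p)$. Thus $\Pr(\Omega,\ \beta\notin\mathcal E)\lesssim1/p$, and this event contributes at most $Ch^s/p\lesssim\delta^{1/2}N^{-1/2}$ to (2).

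Suppose that $\Omega$ holds and $\beta\in\mathcal E$. Multiply $G-G_h$ by a trapezoidal cutoff that equals one on $[-1/(2h),1/(2h)]$ and vanishes outside $[-1/h,1/h]$. By (A4), this gives $G-G_h=Ch^sf_0+O(1/N)$ uniformly, for some $f_0\in\mathcal H$. Both $B_\omega(t)$ and $B_h(t)$ are $O(1/N)$ for $|t|>N$. Therefore
$$\|B_\omega-B_h\|_\infty\lesssim h^s\Delta(\omega)+1/N.$$

The weights $\omega_j^*=KNa_j/\theta_j$ are feasible, and $\mathcal E$ lies in the ball $|\beta'-\beta|\le C\delta$. Hence
$$\Delta(\omega)\le\Delta(\omega^*)\le\Delta^*:=\sup_{f\in\mathcal H,\ |t|\le N,\ |\beta'-\beta|\le C\delta}\Big|\sum_ua_u\Big\{\frac{K\mathbb 1(u\in\mathcal B_2)}{\theta_u}-1\Big\}f\Big(\frac t{\nu_u}-z_u^\top\beta'\Big)\Big|.$$
To bound $\Delta^*$, condition only on $\mathcal A$. The index set is deterministic, and the variables in braces are independent, bounded and centered. The process is thus sub-Gaussian for $CN^{-1/2}$ times the root mean square distance over $\mathcal U$.

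To cover the functions at radius $x\le2$, approximate $f$ within $x/3$ in supremum norm, $t$ within $hx/(3M)$, and $\beta'$ within $hx/3$. The last suffices because $S=I$. This gives
$$\log\mathcal N(x)\lesssim\frac1{h^2x}+\log\frac{CN}{hx}+p\log\Big(1+\frac{C\delta}{hx}\Big).$$
Since $\delta/h\asymp\sqrt{\log N}$, chaining yields
$$\mathbb E\Delta^*\lesssim N^{-1/2}\big\{h^{-1}+\sqrt{p\log\log N}\big\}.$$
Thus $h^s\mathbb E\Delta^*\lesssim h^{s-1}N^{-1/2}+\rho_N$, which proves (2). ∎

### Proof of Theorem 1

The expansion follows by adding (1) and (2). For the risk bound, it suffices to show that $\mathbb E(\sup_t|L(t)|\mid\mathcal B)\lesssim N^{-1/2}$ for regular $\mathcal B$. Write
$$L(t)=\sum_u\Big(a_u-\frac1N\Big)G(R_u)+\sum_ua_u(G_n-G)(R_u)-D(t)^\top b-\{F_N(t)-\bar F(t)\}.\tag{A10}$$

The first term is $G(t)(\sum_ua_u-1)+f(t)$, where $f(t)=\sum_u(a_u-1/N)\{G(R_u(t))-G(t)\}$. Coupling $Y_u$ with $\epsilon_u$ shows that
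$$\int|G(R_u(t))-G(t)|\,dt\le|X_u^\top\beta|+|\nu_u-1|\,\mathbb E|\epsilon|.$$
The right side has bounded average over $u$, and $\int g^2\le M$. Assumption 2 then gives $\mathbb E\int(f^2+f'^2)\lesssim1/N$ and $\mathbb E(\sum_ua_u-1)^2\lesssim1/N$. Since $\sup f^2\le\int(f^2+f'^2)$, the first term has the required bound.

The second term is at most $M\|G_n-G\|_\infty$ in absolute value. Both this norm and $\|F_N-\bar F\|_\infty$ have expectation $O(N^{-1/2})$. Indeed, after symmetrization and sorting, each is bounded by the normalized maximum of a simple random walk.

For the third term, (A3) shows that $\{D(t):t\in\mathbb R\}$ has Euclidean covering numbers $O(x^{-3})$. Also $\|e^\top b\|_4\lesssim|e|N^{-1/2}$. Chaining in $L_4$, conditionally on $\mathcal A$, completes the proof. ∎

### Proof of Theorem 2

We reveal all covariates to the estimator, so that $\mathcal A$ carries no further information. Let $\Phi$ be the standard normal CDF.

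First let the $X_u$ be indicator vectors of $p$ groups of nearly equal size, with $\beta=0$, $G=\Phi$ and $\theta_u=1/2$. Given the data, $NF_N(0)$ is a known integer plus a Binomial$(N-n,1/2)$ variable. This gives the lower bound $cN^{-1/2}$. We may therefore assume that $\rho_N\ge C_2N^{-1/2}$ for a large constant $C_2$. Since $\rho_N\le\delta^{5/2}$, this implies $p\ge N^{3/5}$.

**Step 1: two priors.** Put
$$v_0=e^{-85},\qquad\tau^2=\frac{4\log N}{v_0\delta^2},\qquad\gamma^2=\frac{\delta^2\log\log N}8,$$
so that $\gamma\to0$ and $\gamma\tau^{-s}\asymp\rho_N$. Under both priors,
$$G(y)=\Phi(y)+\tau^{-s}e^{-y^2/(2\delta^2)}\sin(\tau y).$$
Since $\tau\ge1/\delta$, the $m$th derivative of the perturbation is at most $C_m\tau^{m-s}$ in absolute value. Its Hölder norm of order $s$ is thus bounded by a constant depending only on $s$. The function $g=G'$ is even and, for large $N$,
$$|g(y)-\phi(y)|\le\tau^{1-s}(1+|y|/\delta)e^{-y^2/(2\delta^2)}\le\phi(y)/2.$$
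Hence $G$ is a CDF satisfying Assumption 5. Because $s\ge3/2$,
$$\int(g-\phi)^2/\phi\lesssim\tau^{2-2s}\delta\le\delta/\tau=o(\delta^2).\tag{A11}$$

Define $P_\pm$ as follows. Draw $\beta\sim N(0,I/N)$, and independently place each unit in $\mathcal B$ with probability $1/2$. Given these, draw the covariates independently. For $u\in\mathcal B$, let $X_u\sim N(0,I)$. For $u\notin\mathcal B$, let $X_u$ have density $1\pm\gamma\sin(\tau x^\top\beta)$ with respect to $N(0,I)$.

Given $\beta$ and all covariates, units then participate independently, with
$$\theta_u=\{2\pm\gamma\sin(\tau X_u^\top\beta)\}^{-1}\ge1/3.$$
So $P_\pm$ are mixtures of models satisfying Assumptions 3 and 5. The perturbation of the covariate density is odd, so $X_uX_u^\top$ has the same law as for a standard normal vector. With probability tending to one, therefore, $S\succeq I/2$, $\max_u|X_u|^2\le2p$ and $\beta^\top S\beta\le1$. Assumption 4 then holds as well.

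**Step 2: the targets are separated.** Given $\beta$, the $Y_u$ are i.i.d. With $W\sim N(0,|\beta|^2)$, symmetry of $g$ gives
$$P_\pm(Y_u\le0\mid\beta)=\tfrac12\mp\tfrac\gamma2\,\mathbb E\{G(W)\sin(\tau W)\}.$$
The contribution of $\Phi$ to this expectation is nonnegative. To see this, use $\Phi(W)-\frac12=\pi^{-1}\int_0^\infty v^{-1}e^{-v^2/2}\sin(vW)\,dv$ and
$$\mathbb E\sin(vW)\sin(\tau W)=\tfrac12\big(e^{-(\tau-v)^2|\beta|^2/2}-e^{-(\tau+v)^2|\beta|^2/2}\big)\ge0.$$
The perturbation contributes $\tau^{-s}\mathbb E\{e^{-W^2/(2\delta^2)}\sin^2(\tau W)\}$. This is at least $c\tau^{-s}$ when $\delta/2\le|\beta|\le2\delta$, an event whose probability tends to one.

Since $\operatorname{Var}\{F_N(0)\mid\beta\}\le1/N$ and $C_2$ is large, the following holds with $P_\pm$-probability at least $0.9$: Assumption 4 is satisfied and
$$\mp\{F_N(0)-\tfrac12\}\ge c\rho_N.\tag{A12}$$

**Step 3: the outcomes do not locate $\beta$.** Condition on $\mathcal B$, and let $\mathcal D=(X_j,Y_j)_{j\in\mathcal B}$. The joint law of $(\beta,\mathcal D)$ is the same under $P_+$ and $P_-$. Let $\lambda(\beta,\mathcal D)$ be the posterior density of $\beta$ with respect to its prior.

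The mutual information $\mathbb E\log\lambda$ is at most the average Kullback–Leibler divergence of the law of $\mathcal D$ given $\beta$ from any fixed law. Take the fixed law under which all coordinates are independent standard normal. By (A11),
$$\mathbb E\log\lambda\le N\Big\{\int g\log(g/\phi)+\tfrac12\mathbb E|\beta|^2\Big\}\le p.$$
The negative part of $\log\lambda$ has mean at most $1/e$, because $x\log x\ge-1/e$. Markov's inequality gives $\Pr(\lambda>e^{40p})\le1/20$.

Let $\Pi$ be the posterior restricted to $\{\lambda\le e^{40p}\}$, without renormalization. Its mass $m(\mathcal D)$ has mean at least $0.95$. A ball of given radius has largest Gaussian measure when it is centered, and $\Pr(\chi_p^2\le vp)\le(ev)^{p/2}$. Hence, for every $\beta'$,
$$\Pi\{\beta:|\beta-\beta'|^2\le v\delta^2\}\le(e^{81}v)^{p/2}.\tag{A13}$$

**Step 4: the remaining covariates do not reveal the sign.** Given $(\beta,\mathcal D)$, the covariates outside $\mathcal B$ have density
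$$\Lambda_\beta=\prod_{u\notin\mathcal B}\{1\pm\gamma\sin(\tau X_u^\top\beta)\}$$
with respect to the standard normal product law $P_0$. Under $P_0$,
$$\mathbb E_0\sin(\tau X^\top\beta)\sin(\tau X^\top\beta')=\tfrac12\big(e^{-\tau^2|\beta-\beta'|^2/2}-e^{-\tau^2|\beta+\beta'|^2/2}\big).$$
Writing $v=|\beta-\beta'|^2/\delta^2$, we obtain
$$\mathbb E_0\Big\{\int(\Lambda_\beta-1)\,d\Pi(\beta)\Big\}^2\le\iint\Big[\exp\Big\{\frac p8(\log\log N)N^{-2v/v_0}\Big\}-1\Big]d\Pi(\beta)\,d\Pi(\beta').$$
Split the integral into three ranges.

* For $v>v_0$, the integrand is $O(1/N)$.
* For $(\log N)^{-1/2}<v\le v_0$, the integrand is at most $e^p$. By (A13), this range has measure at most $e^{-2p}$.
* For $v\le(\log N)^{-1/2}$, (A13) bounds the contribution by $(\log N)^{p/8}e^{81p/2}(\log N)^{-p/4}$.

All three contributions tend to zero, uniformly in $\mathcal D$. Given $\mathcal D$, the law of the remaining covariates is therefore within $1-m(\mathcal D)+o(1)$ of $P_0$ in total variation, for either sign. The two laws of the data are at distance at most $0.1+o(1)$.

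For any estimator, it follows that
$$P_+\{\widetilde F(0)\ge\tfrac12\}+P_-\{\widetilde F(0)<\tfrac12\}\ge0.8.$$
Combine this with (A12). Under one of the priors, with probability at least $0.3$, the model satisfies all the assumptions and $|\widetilde F(0)-F_N(0)|\ge c\rho_N$. The maximal risk is thus at least $0.3c\rho_N$. ∎

### Proof of Theorem 3

Condition on a regular $\mathcal B$. All bounds below are uniform in it. Let
$$\zeta_j=\sum_ua_u\{\mathbb 1(\epsilon_j\le R_u)-G(R_u)\}-nD^\top J^{-1}z_j\epsilon_j.$$
The middle two terms of (A10) sum to $n^{-1}\sum_j\zeta_j$. Define $D^\circ$ and $\zeta_j^\circ$ by replacing $a_u$ with $1/N$ in $D$ and $\zeta_j$, and define $L^\circ$ by replacing $\zeta_j$ with $\zeta_j^\circ$ in $L$.

Assumption 2, applied to each coordinate, gives $\mathbb E|D-D^\circ|^2\lesssim\delta^2$, and then $n^{-1}\sum_j\mathbb E(\zeta_j-\zeta_j^\circ)^2\lesssim\delta^2$. These differences are independent and centered given $\mathcal A$, so $\mathbb E(L-L^\circ)^2\lesssim\delta^2/N$. With $x_u=G(R_u)$, it follows that
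$$V(t)=V_{\mathscr D}(x)+\frac1{n^2}\sum_j\mathbb E\Big\{\zeta_j^{\circ2}-\frac{2n}N\zeta_j^\circ\mathbb 1(Y_j\le t)\Big\}+\frac1{N^2}\sum_ux_u(1-x_u)+o(1/N).\tag{A14}$$

The squares of the numbers $nD^{\circ\top}J^{-1}z_j$ have sum $O(N)$ and maximum $O(p)$. Hence
$$N^{-2}\sum_j\mathbb E\zeta_j^{\circ4}\lesssim\delta^2\to0.\tag{A15}$$
The first term of $L^\circ$ depends only on $\mathcal A$. The rest is a sum over $u$ of centered functions of the independent errors $\epsilon_u$. Assumption 6 and Lyapunov's theorem show that $L(t)/V(t)^{1/2}$ is asymptotically standard normal when $NV(t)$ is bounded below.

Next, $\max_u|z_u^\top b|\prec\delta$, and $\|G_n-G\|_\infty\prec N^{-1/2}$ by the Dvoretzky–Kiefer–Wolfowitz inequality. Bounding $\widehat G$ between two shifts of $G_n$ gives
$$\|\widehat G-G\|_\infty\prec\delta,\qquad\max_u|\widehat x_u-x_u|\prec\delta,\qquad\big\langle|\mathbb 1(\widehat\epsilon_j\le\widehat R_u)-\mathbb 1(\epsilon_j\le R_u)|\big\rangle\prec\delta.$$
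By (A2) and (A1), $\|\widehat g-g\|_\infty\prec\delta^{1/4}$ and $|\widehat D-D|\prec\delta^{1/4}$. Since $\max_j|\widehat\epsilon_j|\prec1$, we conclude that $n^{-1}\sum_j(\widehat\zeta_j-\zeta_j^\circ)^2=o_P(1)$.

Cauchy–Schwarz, (A15) and Chebyshev's inequality now show that the second term of $\widehat V(t)$ differs from that of (A14) by $o_P(1/N)$. The same holds for the third term, by Assumption 2. For the first, $\widehat x$ is independent of $\mathcal A$, so Assumption 6 applies to it. Also $V_{\mathscr D}(\widehat x)-V_{\mathscr D}(x)=o_P(1/N)$ by Assumption 2.

This proves consistency. If $p=o(p_N^*)$, then $\rho_N=o(N^{-1/2})$, and Theorem 1 gives the limit law. ∎

### Proof of Theorem 4

Condition on $\mathcal A$ and a regular $\mathcal B$. In this proof, let $w_{jl}=d_{uj}^\top J^{-1}z_l$ for $j,l\in\mathcal B$, suppressing $u$. Then $|w_{jl}|\lesssim\delta^2$ and $\sum_lw_{jl}^2\lesssim\delta^2$. The event $\widehat\epsilon_j\le\widehat R_u$ is the event $\epsilon_j\le y_j$, where
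$$y_j=\frac{R_u-\sum_{l\ne j}w_{jl}\epsilon_l}{1+w_{jj}}$$
is independent of $\epsilon_j$. Thus $\widehat F_{\rm R}(t;\widehat\beta)-F_N(t)-L(t)=\langle f\rangle+\Gamma$, with
$$f_j=\mathbb 1(\epsilon_j\le y_j)-G(y_j)-\mathbb 1(\epsilon_j\le R_u)+G(R_u),\qquad\Gamma=\langle G(y_j)-G(R_u)+g(R_u)d^\top b\rangle.$$

**Bias.** Each $f_j$ is centered given the other errors. The variable $y_j$ has mean $R_u/(1+w_{jj})$ and variance $O(\delta^2)$. Since $g$ is Lipschitz and $|r|g(r)$ is bounded, $\mathbb EG(y_j)-G(R_u)=O(\delta^2)$. As $L(t)$ is centered given $\mathcal B$, the bias bound follows. By Assumption 2, the design variance of $\mathbb E(\Gamma\mid\mathcal A,\mathcal B)$ is $O(\delta^4/N)$.

**Variance of $\langle f\rangle$.** We have $\mathbb Ef_j^2\le\mathbb E|G(y_j)-G(R_u)|\lesssim\delta$. For $l\ne j$, define $y_j^l$ and $f_j^l$ by setting $\epsilon_l=0$ in $y_j$. Conditional centering gives
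$$\mathbb Ef_jf_l=\mathbb E(f_j-f_j^l)(f_l-f_l^j).$$
Outside an event of probability $O(N^{-2})$, both $|\epsilon_j|$ and $|\epsilon_l|$ are at most $\delta^{-1/2}$. In that case
$$|f_j-f_j^l|\le\mathbb 1\big(|\epsilon_j-y_j^l|\le2|w_{jl}|\delta^{-1/2}\big)+2M|w_{jl}|\delta^{-1/2},$$
and likewise with $j$ and $l$ interchanged. Given the other errors, these two upper bounds are independent. So $|\mathbb Ef_jf_l|\lesssim|w_{jl}w_{lj}|/\delta+N^{-2}$. Summing gives $\mathbb E(\sum_jf_j)^2\lesssim N\delta$ for each $u$, and hence $\mathbb E\langle f\rangle^2\lesssim\delta/N$.

**Variance of $\Gamma$.** Let $x_{uj}=g(R_u)-g(y_j)/(1+w_{jj})$. Then $x_{uj}\prec\delta$, because $g$ is Lipschitz and
$$|g(r/(1+w_{jj}))-g(r)|\lesssim\min(|r|\delta^2,|r|^{-1})\le\delta.$$
Differentiation gives $\partial\Gamma/\partial\epsilon_l=\langle xd\rangle^\top J^{-1}z_l+O(\delta^2/N)$. When $\epsilon_l$ moves by $e$, the first term changes by at most $C|e|\langle w_{jl}^2\rangle\lesssim|e|\delta^2/N$. The Efron–Stein inequality and (A1) yield $\Gamma-\mathbb E\Gamma\prec\delta N^{-1/2}$. This completes the variance bound.

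**The example.** Take $\beta=0$, $\nu\equiv1$ and $G=\Phi$, and put $\ell_u=z_u^\top J^{-1}z_u$. Given $\mathcal B$, the variable $\epsilon_j+d_{uj}^\top b$ is $N(0,1+\ell_u-\ell_j)$. Since $\sum_{\mathcal B}\ell_j=p$, the conditional bias at $t=1$ is
$$-\frac{\phi(1)}2\Big(\frac1N\sum_u\ell_u-\frac pn\Big)+O(\delta^4).$$
Let the covariates indicate $p$ groups of nearly equal size. Take $\theta_u=1/4$ in $\lfloor p/2\rfloor$ groups and $\theta_u=3/4$ in the others. All group counts concentrate, because $N/p\ge N^\eta$. Hence $N^{-1}\sum_u\ell_u=\{8/3+o_P(1)\}p/N$ and $p/n=\{2+o_P(1)\}p/N$, which gives the stated bias. ∎

### Proof of Corollary 1

By (A2), $\bar F'$ is uniformly Hölder, so it is at least $1/(2M)$ on an interval of fixed length around $t_\alpha$. By Theorem 1 and its proof, $\widehat F_{\rm C}$ and $F_N$ are uniformly within $O_P(N^{-1/2}+\rho_N)$ of $\bar F$. Both quantiles therefore lie within that order of $t_\alpha$.

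Now let $p=o(p_N^*)$ and fix $C'>0$. On $|t-t_\alpha|\le C'N^{-1/2}$, each term of (A10) varies by $o_P(N^{-1/2})$:

* The derivative of the first term has $L_2(dt)$ norm $O_P(N^{-1/2})$, so Cauchy–Schwarz applies.
* The increments of the second and fourth terms are $\prec N^{-3/4}$ by Rosenthal's inequality. A grid and monotonicity make this bound uniform.
* For the third term, the chaining integral runs only up to a diameter $O(N^{-1/4})$, by (A3).

Consequently, for $H=\widehat F_{\rm C}$ and for $H=F_N$, uniformly on this interval,
$$H(t)=H(t_\alpha)+\bar F'(t_\alpha)(t-t_\alpha)+o_P(N^{-1/2}).$$
Since $C'$ is arbitrary,
$$\inf\{t:H(t)\ge\alpha\}=t_\alpha-\frac{H(t_\alpha)-\alpha}{\bar F'(t_\alpha)}+o_P(N^{-1/2}).$$
Subtract the two expansions and apply Theorem 1. ∎
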